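# Rate-optimal label queries for edge-count two-sample tests with a Lipschitz posterior

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-sample test decides whether two groups of observations share one distribution. When group labels are costly, Li et al. (2022) propose to label the points with the most extreme class posteriors (the *bimodal query*) and to run the Friedman–Rafsky (FR) test. We determine how much any other choice of points can gain.

We assume that the features have a density bounded below on a cube of fixed dimension $d\ge2$. The posterior stays away from 0 and 1, has a small range $\varepsilon$, and has Lipschitz constant $O(\varepsilon)$. The test points are chosen before any of their labels is seen.

An ideal bimodal query then needs $\Omega(\varepsilon^{-4})$ labels. We construct a *comb query*, which shapes the minimum spanning tree using a pool that exceeds the label budget by a logarithmic factor. We prove matching lower bounds for all query schemes, including those that know the posterior. For the FR test with fixed class priors, the optimal budget is $\Theta(\varepsilon^{-2d/(d-2)})$ if the priors are unequal and $d\ge5$, and $\Theta(\varepsilon^{-4})$ otherwise. For the Chen–Friedman test it is $\Theta(\varepsilon^{-2d/(d-1)})$, and no permutation test based on the tree's edge counts does better. For the cross-match test it is $\Theta(\varepsilon^{-4})$. Finally, at budgets of order $\varepsilon^{-4}$, we compute the best limiting FR power of bimodal queries. It is optimal among all queries exactly when $d\le3$ or the priors are equal.

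## 1 Introduction

In two-sample testing, each observation has a feature $S\in\mathbb R^d$ and a group label $Z\in\{0,1\}$, and the null hypothesis says that the two are independent. Graph-based tests join nearby features by edges and count the edges within and between the groups. The FR test (Friedman and Rafsky, 1979) uses the Euclidean minimum spanning tree (MST). It rejects when few edges are *cut*, meaning that few edges join opposite labels.

Li et al. (2022) study this problem when a large pool of features is free but only $n_q$ labels can be bought. Their example is the validation of a cheap digital biomarker against a brain scan. They minimize the large-sample limit of the FR statistic over the distribution of the queried features. The minimizer is supported on the two extremes of the posterior $\eta(s)=P(Z=1\mid S=s)$, which leads to the bimodal query. They also pair this query with the tests of Chen and Friedman (2017) and Rosenbaum (2005).

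That optimization holds the alternative fixed while $n_q$ grows. To count labels, one must let $n_q$ depend on the strength of the alternative, $\varepsilon=\max\eta-\min\eta$. A term that vanishes in the fixed-alternative limit can then dominate. This term measures how the degrees of the MST correlate with the posterior, and the analyst can control it by choosing the points.

**Contributions.** Under the assumptions of Section 2, we find the optimal label budget for all three tests, up to constants. The table gives the budget needed for any fixed power above the level, as $\varepsilon\to0$ with the dimension and class priors fixed.

| Test | Ideal bimodal query | Best query scheme |
|---|---|---|
| Cross-match | $\Omega(\varepsilon^{-4})$ | $\Theta(\varepsilon^{-4})$ |
| FR, equal priors or $d\le4$ | $\Omega(\varepsilon^{-4})$ | $\Theta(\varepsilon^{-4})$ |
| FR, unequal priors and $d\ge5$ | $\Omega(\varepsilon^{-4})$ | $\Theta(\varepsilon^{-2d/(d-2)})$ |
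| Chen–Friedman | $\Omega(\varepsilon^{-4})$ | $\Theta(\varepsilon^{-2d/(d-1)})$ |

These rates hold for each posterior that satisfies the assumptions, not only in the worst case.

The lower bounds (Theorem 1) apply to every configuration of points. They bound the total variation distance between the null and alternative laws of the edge counts, so no other permutation test on the same counts avoids them. In particular, none of these tests reaches the budget $O(\varepsilon^{-2})$ that suffices to compare label frequencies in two regions directly.

One query scheme attains every rate in the last column (Theorem 2). It selects points whose MST is a comb, with the leaves near one extreme of the posterior and the branch points near the other. Theorem 3 then determines exactly when the bimodal query has the best limiting FR power.

**Related literature.** Li et al. (2024) combine the bimodal query with a sequential likelihood-ratio test, for which it asymptotically maximizes mutual information. That test does not use edge counts, and our lower bounds do not apply to it. Li et al. (2025) survey both approaches.

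The closest power results concern i.i.d. samples. Henze and Penrose (1999) prove that the FR test is consistent, and Bhattacharya (2019) shows that its Pitman efficiency is zero. Bhattacharya (2020) studies the nearest-neighbor test on $n$ samples from a parametric family. Its detection threshold is $n^{-1/4}$ for $d\le8$, and can be as small as $n^{-1/2+2/d}$ for $d\ge9$ in favorable directions. Kanekar (2025) and Chen (2026) give further results for nearest-neighbor graphs. These works do not optimize over the points. With chosen points, our thresholds are $n_q^{-1/2+1/d}$ for the FR test (unequal priors, $d\ge5$) and $n_q^{-1/2+1/(2d)}$ for the Chen–Friedman test.

We borrow several ideas. The competition between a linear and a quadratic term, and the conditional normal approximation, appear in Bhattacharya (2020). The sensitivity of edge counts to degrees and to unequal group sizes is central to Chen and Friedman (2017) and Chen et al. (2018). Our lower bound uses a smoothing method for integer-valued variables in the style of Barbour and Xia (1999) and Röllin and Ross (2015).

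## 2 Problem Statement

The pool $\mathcal S$ consists of the features of $n$ i.i.d. copies of $(S,Z)\in[0,1]^d\times\{0,1\}$, where $d\ge2$ is fixed. Write $u=P(Z=0)$ and $v=P(Z=1)$. We test

$$H_0:\ \eta\text{ is constant}\qquad\text{against}\qquad H_1:\ \varepsilon=\max\eta-\min\eta>0 .$$

For fixed positive constants $p_0,\kappa,\Lambda$ we assume:

- **(A1)** $S$ has a density that is at least $p_0$ on the cube.
- **(A2)** $\kappa\le\eta\le1-\kappa$.
- **(A3)** $|\eta(s)-\eta(s')|\le\Lambda\varepsilon\|s-s'\|$ for all $s,s'$.

For example, (A3) holds for $\eta=v+\varepsilon g$ when $g$ is a fixed Lipschitz function with $\max g-\min g=1$.

A *query scheme* chooses a *test sample* $\bar{\mathcal S}=\{s_1,\dots,s_m\}$ of $m\le n_q$ distinct unlabeled points, and then obtains their labels. Let $\mathcal F$ denote everything known when the choice is made, including any training labels. Given $\mathcal F$, the test labels $Z_i$ are independent Bernoulli variables with means $\eta_i=\eta(s_i)$.

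Li et al. (2022) also place the training labels in the test sample. We set them aside, so that permutation $p$-values are valid given $\mathcal F$. In our lower bound the scheme may know $\eta$ and may use any points of the cube. In our upper bound it uses only the pool, and its training labels count against $n_q$.

We call a test sample *bimodal* if every $\eta_i$ is within $\varepsilon^3$ of $\max\eta$ or of $\min\eta$. This describes the ideal form of the bimodal query. By (A1) and (A3), that query, run with the true posterior, returns a bimodal sample with probability tending to one as the pool grows.

The level $\alpha\in(0,1)$ is fixed. The constants $c,C>0$, and those implicit in $O(\cdot)$, depend only on $d,p_0,\kappa,\Lambda,\alpha$ unless stated otherwise. Their values may change from line to line.

## 3 A three-stage framework with the comb query

Take two balls $B_0=B(c_0,\rho)$ and $B_1=B(c_1,\rho)$ inside the cube with $\|c_1-c_0\|\ge2\rho$, and an integer $M\ge2$. Set

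$$h=\frac{\rho}{4\sqrt d\,M},\qquad J=\left\lfloor\frac{\|c_1-c_0\|}{h}\right\rfloor,\qquad K=M^{d-1}.$$

Use orthonormal coordinates with origin $c_0$ and first axis pointing to $c_1$. List the grid $\{0,\dots,M-1\}^{d-1}$ as $y_1,\dots,y_K$ in back-and-forth order, so that consecutive entries are at distance one. Define the *sites*

$$h\,(j,\,2y_l)\quad(0\le j\le J,\ 1\le l\le K)\qquad\text{and}\qquad h\,(0,\,y_l+y_{l+1})\quad(1\le l<K).$$

The first family forms $K$ parallel teeth, and the second joins their bases. A *comb* consists of one point within distance $h/10$ of each site.

```
near c0                 near c1
   o--o--o--o--o--o--o--o--1
   |
   o
   |
   3--o--o--o--o--o--o--o--1
   |
   o
   |
   3--o--o--o--o--o--o--o--1
   |
   o
   |
   o--o--o--o--o--o--o--o--1
```

*Figure 1: The MST of a comb with $d=2$ and $K=4$. Digits mark the vertices whose degree is not two.*

Algorithm 1 learns the two extremes of the posterior and lays a comb between them. It puts the leaves where the minority class is most likely. A minority label tends to cut every edge that it touches, so this placement lowers the number of cut edges.

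> **Algorithm 1: Two-sample testing with the comb query**
>
> **Input:** $\mathcal S,n_q,\Lambda,\alpha$. **Output:** reject or accept $H_0$.
>
> **First stage: estimate the posterior.** Label $\lfloor n_q/2\rfloor$ uniformly chosen pool points, and let $\hat v$ be their mean label. Divide the cube into cells of side $1/b$, where $b=\lceil20\Lambda\sqrt d\rceil$. Let $f$ be the mean label in each cell, with $f=1/2$ in empty cells. Let $c_+\ne c_-$ be the centers of cells with the largest and the smallest $f$.
>
> **Second stage: comb query.** Set $(c_0,c_1)=(c_-,c_+)$ if $\hat v\le1/2$, and $(c_0,c_1)=(c_+,c_-)$ otherwise. Set $\rho=1/(2b)$ and $M=\lfloor(\rho n_q/(10d))^{1/d}\rfloor$. Select a comb $\bar{\mathcal S}$ from the unlabeled pool points and query its labels. If $M<2$ or no comb is available, accept $H_0$.
>
> **Third stage: test.** Run the FR, Chen–Friedman or cross-match test on $\bar{\mathcal S}$. Reject if the permutation $p$-value is below $\alpha$.

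The algorithm needs neither $\varepsilon$ nor the class priors. By Lemma 3 below, it uses at most $n_q$ labels.

## 4 Theoretical analysis of label queries

Section 4.1 defines the tests and identifies their two sources of power. Section 4.2 gives the lower bound, and Section 4.3 shows that Algorithm 1 matches it. Section 4.4 returns to the bimodal query.

### 4.1 The FR test and two related tests

Given a graph on $\bar{\mathcal S}$, let $N=\sum_iZ_i$ and let $R$ be the number of cut edges. Let $R_{00}$ and $R_{11}$ count the edges within each class. Write $\mathrm E_\pi$ and $\mathrm{Var}_\pi$ for moments under a uniform permutation of the observed labels. Ties in the construction of a graph are broken without using the test labels.

- The **FR test** uses the MST and rejects for small $W=(R-\mathrm E_\pi R)/\sqrt{\mathrm{Var}_\pi R}$.
- The **Chen–Friedman (CF) test** uses the MST and rejects for large $W_{\rm CF}=x^\top\Sigma^{+}x$. Here $x$ is $(R_{00},R_{11})$ minus its permutation mean, and $\Sigma^+$ is the pseudoinverse of its permutation covariance.
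- The **cross-match (CM) test** uses a minimum-length perfect matching and rejects for small $R$. If $m$ is odd, one point is first discarded without using the test labels.

Our lower bound covers three larger families. A test of *type FR* is any decision rule based on $\mathcal F$ and the pair $(N,R)$ of the MST. *Type CF* uses the triple $(N,R_{00},R_{11})$ of the MST, and *type CM* uses the pair $(N,R)$ of a perfect matching.

Such a test has *level $\alpha$* if, given $\mathcal F$, it rejects with probability at most $\alpha$ whenever the test labels are i.i.d. Every permutation test on these counts qualifies.

Let $k_i$ be the degree of $s_i$, and define

$$\bar\eta=\frac1m\sum_i\eta_i,\qquad a_i=\eta_i-\bar\eta,\qquad\Gamma=\sum_ik_ia_i=\sum_i(k_i-2)a_i .$$

For the MST, Lemma 2 gives

$$\mathrm E[R-\mathrm E_\pi R\mid\mathcal F]=-2\sum_ia_i^2+(u-v)\Gamma+O(1+\varepsilon^2m^{1-1/d}).\tag{1}$$

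The linear program of Li et al. (2022) maximizes the variance of the posterior at a given class prior. It therefore optimizes the first term of (1), whose size is at most $\varepsilon^2m/2$. We show that the largest possible order of $|\Gamma|$ is $\varepsilon m^{1-1/d}$, and that a comb attains it.

The FR statistic has noise of order $\sqrt m$. The CF test also sees $\sum_i k_iZ_i$, whose noise on a comb, after permutation centering, is only of order $\sqrt K$. These observations lead to three signal-to-noise ratios:

$$\begin{aligned}\Delta_{\rm CM}&=\varepsilon^2\sqrt{n_q},\\ \Delta_{\rm FR}&=\varepsilon^2\sqrt{n_q}+|u-v|\,\varepsilon\,n_q^{1/2-1/d},\\ \Delta_{\rm CF}&=\varepsilon^2\sqrt{n_q}+\varepsilon\,n_q^{1/2-1/(2d)}.\end{aligned}$$

### 4.2 A lower bound for every query scheme

**Theorem 1.** *Assume (A2) and (A3), and let ${\rm X}\in\{{\rm CM},{\rm FR},{\rm CF}\}$. For every query scheme in the sense of Section 2 and every level-$\alpha$ test of type ${\rm X}$,*

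$$P(\text{reject }H_0)\le\alpha+C\big(\sqrt\varepsilon+\Delta_{\rm X}\big)^{1/2}.$$

*If the test sample is bimodal, the bound holds for all three types with $\varepsilon^2\sqrt{n_q}$ in place of $\Delta_{\rm X}$.*

The proof, in Appendix B, tracks $R_{11}$ together with the number of ones among the vertices of each degree. Up to a small total variation error, the alternative translates the law of this vector. When $\Delta_{\rm X}$ is small, the translation is close to an integer vector that changes none of the counts seen by the test.

### 4.3 Type I and Type II errors of the framework

**Theorem 2.** *With any of the three tests ${\rm X}$ in its third stage, Algorithm 1 has Type I error at most $\alpha$. Under $H_1$ and (A1)–(A3), if $n\ge Cn_q\log n_q$, its Type II error is at most $C/\Delta_{\rm X}^2$.*

Appendix C gives the proof. The two theorems together determine the optimal budget.

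**Corollary 1.** *Fix $\beta\in(\alpha,1)$. Under (A1)–(A3), for all sufficiently small $\varepsilon$, the least budget at which some query scheme attains power $\beta$ has order*

$$\varepsilon^{-4}\ \ ({\rm CM}),\qquad\min\big\{\varepsilon^{-4},\,(|u-v|\varepsilon)^{-2d/(d-2)}\big\}\ \ ({\rm FR}),\qquad\varepsilon^{-2d/(d-1)}\ \ ({\rm CF}).$$

*The second entry of the minimum is infinite if $d=2$ or $u=v$. The constants may depend on $\beta$. The lower bounds hold for any pool size, and the upper bounds hold for $n\ge Cn_q\log n_q$.*

*Proof.* For small $\varepsilon$, Theorem 1 shows that power $\beta$ requires $\Delta_{\rm X}\ge c$. Theorem 2 shows that $\Delta_{\rm X}\ge C$ suffices. Solving for $n_q$ gives the stated orders. Here we use $2d/(d-1)\le4$, and that the second term of $\Delta_{\rm FR}$ is at most $\varepsilon$ when $d=2$. ∎

**Remark 1.** Li et al. (2022) emphasize that their ideal query has a convergence rate free of the dimension. Corollary 1 shows that other queries can profit from the dimension, because a larger $d$ leaves room for more teeth. For $d=3$, the CF test needs order $\varepsilon^{-3}$ labels with the comb query, against at least order $\varepsilon^{-4}$ with a bimodal sample.

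### 4.4 When the bimodal query is optimal

We now compare limiting powers. As in the optimization of Li et al. (2022), the posterior is known and the FR test uses the normal $p$-value $\Phi(W)$. Write $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Theorem 3.** *Fix $v\in(0,1)$ and a Lipschitz function $g$ with $\mathrm Eg(S)=0$ and $\max g-\min g=1$. Let $\eta=v+\varepsilon g$, and let $\varepsilon\to0$ with $\varepsilon^2\sqrt{n_q}\to\lambda\in(0,\infty)$. Let $\Pi$ be the supremum of the FR power over all test samples of exactly $n_q$ points of the cube. Let $\Pi_{\rm bi}$ be the supremum over the bimodal ones. Then*

$$\Pi_{\rm bi}\to P^*:=\Phi\Big(\frac{\lambda}{4uv}-z_\alpha\Big).$$

*Moreover:*

1. *If $d\le3$ or $u=v$, then $\Pi\to P^*$.*
2. *If $d=4$ and $u\ne v$, then $\liminf\Pi>P^*$.*
3. *If $d\ge5$ and $u\ne v$, then $\Pi\to1$.*

The value $P^*$ is attained by splitting the points equally between two short segments, one at each extreme of the posterior. In dimension four with unequal priors, moving a fraction $t$ of the points into a comb loses signal of order $t$ and gains signal of order $t^{3/4}$. A small comb is therefore a strict improvement. The proof is in Appendix D.

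## 5 Conclusion

For Lipschitz posteriors in fixed dimension, we have determined the optimal label budgets of the three tests used by Li et al. (2022). The ideal bimodal query is asymptotically optimal for the FR test when $d\le3$ or the priors are equal. It loses a polynomial factor for the FR test with unequal priors when $d\ge5$, and for the CF test when $d\ge3$.

Our constants grow quickly with $d$. We have run no experiments and make no claim about moderate budgets. The results do not cover schemes that use one test label to choose another test point, or tests that use more than the stated counts.

## Appendix A: Preliminary lemmas

We condition on $\mathcal F$. A sum $\sum_{ij}$ runs over the edges of the graph, each counted once. Put

$$Q=\sum_{ij}a_ia_j,\qquad V=\sum_i(k_i-2)^2 .$$

Note that $\sum_ia_i=0$, $|a_i|\le\varepsilon$ and $|\eta_i-v|\le\varepsilon$.

**Lemma 1.** *Take any $m\ge2$ distinct points of the cube.*

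*(a) The degrees of the MST are at most a constant $D=D(d)$. For $0<t\le\sqrt d$, at most $Ct^{-d}$ of its edges have length at least $t$. Its total length is at most $Cm^{1-1/d}$.*

*(b) For the MST, $|\Gamma|\le C\varepsilon m^{1-1/d}$ and $Q=\sum_ia_i^2+O(\varepsilon^2m^{1-1/d})$.*

*(c) For the MST of a bimodal sample with $\varepsilon\le1/2$, we have $|\Gamma|\le\varepsilon^3m+C\varepsilon$.*

*(d) For a perfect matching, $\Gamma=0$. If the matching has minimum length, then $Q=\frac12\sum_ia_i^2+O(\varepsilon^2m^{1-1/d})$.*

*Proof.* (a) These facts are classical (see Steele, 1997), and we recall the arguments. Two MST edges at a vertex form an angle of at least $60^\circ$. Otherwise the third side of their triangle could replace the longer edge and shorten the tree. This bounds the degrees.

Next, partition the cube into at most $Ct^{-d}$ cells of diameter less than $t$, and delete the MST edges of length at least $t$. By minimality, points in the same cell remain connected. There are therefore at most $Ct^{-d}$ components, and fewer deleted edges. The total length is at most $\int_0^{\sqrt d}\min(m,Ct^{-d})\,dt\le Cm^{1-1/d}$.

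(b) Root the tree at a vertex $o$, and let $p(i)$ be the parent of $i$. For any numbers $x_i$,

$$\sum_i(k_i-2)x_i=\sum_{i\ne o}(x_{p(i)}-x_i)-2x_o.\tag{2}$$

By (a) and (A3), $\sum_{ij}|a_i-a_j|\le C\varepsilon m^{1-1/d}$. Taking $x_i=a_i$ in (2) bounds $\Gamma$. Taking $x_i=a_i^2$ gives $\sum_i(k_i-2)a_i^2=O(\varepsilon^2m^{1-1/d})$. The claim about $Q$ now follows from

$$2Q=\sum_ik_ia_i^2-\sum_{ij}(a_i-a_j)^2,\tag{3}$$

since $(a_i-a_j)^2\le\varepsilon|a_i-a_j|$.

(c) An edge whose endpoints belong to the same extreme has $|a_i-a_j|\le\varepsilon^3$. Every other edge has length at least $(\varepsilon-2\varepsilon^3)/(\Lambda\varepsilon)\ge1/(2\Lambda)$. By (a), there are at most $C$ such edges. Now apply (2).

(d) All degrees equal one, so $\Gamma=\sum_ia_i=0$. Doubling the MST and taking shortcuts gives a tour, whose alternate edges form a perfect matching. Hence the minimum matching has length at most $Cm^{1-1/d}$. Now apply (A3) and (3). ∎

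**Lemma 2.** *Let $m\ge4$, $\xi_i=Z_i-\bar\eta$ and $\tau^2=4u^2v^2m+uv(u-v)^2V$. For the MST,*

$$R-\mathrm E_\pi R=T+r,\qquad T=(1-2\bar\eta)\sum_i(k_i-2)\xi_i-2\sum_{ij}\xi_i\xi_j,$$

*where $\mathrm Er^2\le C$ and*

$$\begin{aligned}\mathrm ET&=-2\sum_ia_i^2+(u-v)\Gamma+O(\varepsilon^2m^{1-1/d}),\\ \mathrm{Var}\,T&=\tau^2+O(1+\varepsilon m),\\ \mathrm{Var}_\pi R&=\tau^2+O(1+|N-vm|).\end{aligned}$$

*For the minimum matching, $R-\mathrm E_\pi R=T+r$ with $T=-2\sum_{ij}\xi_i\xi_j$ and $\mathrm Er^2\le C$, and*

$$\mathrm ET=-\sum_ia_i^2+O(\varepsilon^2m^{1-1/d}).$$

*For both graphs, $\mathrm{Var}\,T\le Cm$ and $\mathrm{Var}_\pi R\le Cm$.*

*Proof.* Let $\bar\xi=N/m-\bar\eta$. This is an average of independent, bounded, centered variables, so $\mathrm E(m\bar\xi^2)^2\le C$. We use the identities

$$\mathbf 1\{Z_i\ne Z_j\}=2\bar\eta(1-\bar\eta)+(1-2\bar\eta)(\xi_i+\xi_j)-2\xi_i\xi_j,$$

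$$N(m-N)/m=m\big[\bar\eta(1-\bar\eta)+(1-2\bar\eta)\bar\xi-\bar\xi^2\big].$$

For a tree, $\mathrm E_\pi R=2N(m-N)/m$. Summing the first identity over the $m-1$ edges gives the decomposition, with $r=2m\bar\xi^2-2\bar\eta(1-\bar\eta)$.

We have $\mathrm ET=(1-2\bar\eta)\Gamma-2Q$ and $1-2\bar\eta=u-v+O(\varepsilon)$. Lemma 1(b) then gives the formula for $\mathrm ET$.

With $\zeta_i=Z_i-\eta_i$,

$$T-\mathrm ET=\sum_i\Big[(1-2\bar\eta)(k_i-2)-2\sum_{j\sim i}a_j\Big]\zeta_i-2\sum_{ij}\zeta_i\zeta_j.\tag{4}$$

The summands are uncorrelated, the degrees are bounded, and $\mathrm{Var}\,\zeta_i=uv+O(\varepsilon)$. This gives $\mathrm{Var}\,T$.

The tree has $\sum_i\binom{k_i}2=V/2+m-3$ pairs of adjacent edges. With $N_0=m-N$, the variance formula of Friedman and Rafsky (1979) therefore reads

$$\mathrm{Var}_\pi R=\frac{2NN_0}{m(m-1)}\left\{\frac{2NN_0-m}{m}+\frac{(V/2-1)\,[m(m-1)-4NN_0+2]}{(m-2)(m-3)}\right\}.$$

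Since $V\le Cm$, this equals $4x^2(1-x)^2m+x(1-x)(1-2x)^2V+O(1)$ at $x=N/m$. Replacing $x$ by $v$ changes it by $O(|N-vm|)$.

For a perfect matching, Rosenbaum (2005) gives

$$\mathrm E_\pi R=\frac{NN_0}{m-1},\qquad\mathrm{Var}_\pi R=\frac{2N(N-1)N_0(N_0-1)}{(m-3)(m-1)^2}\le Cm.$$

The same two identities give the decomposition with $r=m\bar\xi^2+O(1)$. Here $T$ is a sum of $m/2$ independent bounded terms, and $\mathrm ET=-2Q$. Lemma 1(d) completes the proof. ∎

**Lemma 3.** *Consider a comb with parameters $c_0,c_1,\rho,M$.*

*(a) It lies in the convex hull of $B_0\cup B_1$ and has $m\le5dM^d/\rho$ points. Each of $B_0$ and $B_1$ contains at least $M^d$ of them.*

*(b) Its MST has edges of length at most $1.2h$. It has $K$ leaves, all in $B_1$, and $K-2$ vertices of degree three, all in $B_0$. All other degrees equal two. In particular, $V=2K-2$ and $|\Gamma|\le2K\varepsilon$.*

*(c) If $\inf_{B_1}\eta-\sup_{B_0}\eta\ge\gamma\varepsilon$, then $-\Gamma\ge(\gamma(K-2)-2)\varepsilon$. If the hypothesis holds with the two balls exchanged, the conclusion holds for $+\Gamma$.*

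*Proof.* (a) There are $K(J+2)-1$ sites, and $J+2\le4dM/\rho+2\le5dM/\rho$. Every site is within $2hM\sqrt d=\rho/2$ of the segment $[c_0,c_1]$. Hence the ball of radius $h/10$ around it lies in the convex hull.

We have $J\ge M$. The first $M$ points of each tooth are within $Mh+\rho/2+h/10<\rho$ of $c_0$. The last $M$ points are within the same distance of $c_1$.

(b) The sites lie in $h\mathbb Z^d$. Tooth sites have even transverse coordinates, in units of $h$. A joining site has first coordinate zero and exactly one odd transverse coordinate. Consequently, the only pairs at distance $h$ are consecutive sites of a tooth, and a joining site with either of its two bases. These pairs form a spanning tree with the stated degrees.

After the points are displaced, these pairs are at distance at most $1.2h$. All other pairs are at distance at least $(\sqrt2-0.2)h>1.2h$. So this tree is the unique MST.

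(c) By (b), $\Gamma$ is the sum of $a_i$ over the vertices of degree three, minus the sum over the leaves. Pair each vertex of degree three with a different leaf, and bound the two remaining terms by $\varepsilon$ each. ∎

## Appendix B: Proof of Theorem 1

We first prove a statement about arbitrary graphs of bounded degree.

**Proposition 1.** *Consider a simple graph on $m$ vertices with degrees in $\{1,\dots,D\}$. Let the numbers $\eta_i\in[\kappa,1-\kappa]$ have range at most $\varepsilon\in(0,1]$. Under $P_1$ the labels are independent with means $\eta_i$. Under $P_0$ they are i.i.d. with mean $\bar\eta$. The total variation distance between the two laws of $(N,R)$ is at most*

$$C\Big(\sqrt\varepsilon+\varepsilon^2\sqrt m+|1-2\bar\eta|\,|\Gamma|/\sqrt m\Big)^{1/2}.\tag{5}$$

*For $(N,R_{00},R_{11})$ it is at most*

$$C\Big(\sqrt\varepsilon+\varepsilon^2\sqrt m+\sqrt{\varepsilon|\Gamma|}\Big)^{1/2}.\tag{6}$$

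*Here $C$ depends only on $D$ and $\kappa$.*

*Proof.* Write $\mathrm{TV}(X,X')$ for the total variation distance between the laws of $X$ and $X'$.

**Step 1: Removing rare degrees.** Let $\mathcal V_k$ be the set of vertices of degree $k$, and let $m_k=|\mathcal V_k|$. Call $k$ *frequent* if $m_k\ge1/\varepsilon$. Put $a_i'=a_i$ if $k_i$ is frequent, and $a_i'=0$ otherwise. Let $P_1'$ be the product law with means $\bar\eta+a_i'$.

At most $D/\varepsilon$ vertices are affected. Each contributes at most $C\varepsilon^2$ to the Kullback–Leibler divergence between $P_1$ and $P_1'$. By Pinsker's inequality, these two laws are within $C\sqrt\varepsilon$ in total variation. It remains to compare $P_1'$ with $P_0$.

If no degree is frequent, then $P_1'=P_0$ and we are done. Otherwise let $k'$ be a degree with the largest class. It is frequent, and $m_{k'}\ge m/D$. Since $\sum_i|a_i-a_i'|\le D$,

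$$\nu_0:=\sum_ia_i'=O(1),\qquad\nu_1:=\sum_ik_ia_i'=\Gamma+O(1).\tag{7}$$

Define

$$Y=(Y_1,\dots,Y_D,Y_*),\qquad Y_k=\sum_{i\in\mathcal V_k}Z_i,\qquad Y_*=R_{11}.$$

Let $\mathcal J$ consist of the frequent degrees and the index $*$. Put $\sigma_k=\sqrt{m_k}$ and $\sigma_*=\sqrt m$, so that $\sigma_j\ge\varepsilon^{-1/2}$ for $j\in\mathcal J$. For vectors $w$ supported on $\mathcal J$, set

$$\|w\|_\sigma=\sum_{j\in\mathcal J}|w_j|/\sigma_j .$$

**Step 2: Small translations barely change the law of $Y$.** We claim that, under any product law with means in $[\kappa,1-\kappa]$,

$$\mathrm{TV}(Y,Y+w)\le C\|w\|_\sigma\qquad\text{for all }w\in\mathbb Z^{\mathcal J}.\tag{8}$$

First let $X$ be a sum of $\ell\ge1$ such Bernoulli variables. Its law is log-concave and hence unimodal. By unimodality and Fourier inversion,

$$\mathrm{TV}(X,X+1)=\max_xP(X=x)\le\frac1{2\pi}\int_{-\pi}^{\pi}e^{-\ell\kappa(1-\kappa)(1-\cos t)}\,dt\le\frac C{\sqrt\ell}.\tag{9}$$

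Fix a frequent degree $k$. Greedily choose a set $I\subseteq\mathcal V_k$ of at least $m_k/(D^2+1)$ vertices at pairwise graph distance at least three. Their neighborhoods are pairwise disjoint and avoid $I$.

For $l\in\{0,1\}$, let $I_l$ consist of the vertices of $I$ with exactly $l$ neighbors labeled one. For each $l$, the events $\{i\in I_l\}$ are independent and have probability at least $\kappa^D$. By Chebyshev's inequality, $\min(|I_0|,|I_1|)\ge cm_k$ except with probability $C/m_k$.

Condition on the labels outside $I$, which determine $I_0$ and $I_1$. Condition also on the labels in $I\setminus(I_0\cup I_1)$. With $e_j$ denoting the coordinate vectors,

$$Y=\text{constant}+X_0\,e_k+X_1\,(e_k+e_*),\qquad X_l=\sum_{i\in I_l}Z_i,$$

and $X_0,X_1$ are independent sums of independent Bernoulli variables.

Raising $X_0$ by one translates $Y$ by $e_k$. Raising $X_1$ by one and lowering $X_0$ by one translates it by $e_*$. Apply (9) and average over the conditioning. Each of the two translations changes the law of $Y$ by at most $C/\sqrt{m_k}$. For $e_*$ we take $k=k'$, which gives $C/\sqrt m$. The triangle inequality now proves (8).

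**Step 3: The alternative is close to a translation of the null.** With independent uniform variables $\omega_i$ on $[0,1]$, set

$$Z_i=\mathbf 1\{\omega_i\le\bar\eta\},\qquad Z_i'=\mathbf 1\{\omega_i\le\bar\eta+a_i'\}.$$

Let $Y$ and $Y'$ be the corresponding vectors. They agree outside $\mathcal J$.

Since $P(Z_i\ne Z_i')\le\varepsilon$, we have $\mathrm{Var}(Y_k'-Y_k)\le\varepsilon m_k$. Each edge term of $Y_*'-Y_*$ has second moment at most $2\varepsilon$, and is independent of all but at most $2D$ of the terms. Hence $\mathrm{Var}(Y_*'-Y_*)\le C\varepsilon m$. With $\mu=\mathrm E(Y'-Y)$, it follows that

$$\mathrm E\|Y'-Y-\mu\|_\sigma\le C\sqrt\varepsilon .$$

Fix $w\in\mathbb Z^{\mathcal J}$ and put $\delta=\sqrt\varepsilon+\|\mu-w\|_\sigma$. Let $U$ be independent of the labels and uniform on $\prod_{j\in\mathcal J}\{0,\dots,L_j-1\}$, where $L_j=\lceil\sqrt\delta\,\sigma_j\rceil$. Then $\|U\|_\sigma\le(D+1)\sqrt\delta$. By (8), adding $U$ changes the law of either $Y'$ or $Y+w$ by at most $C\sqrt\delta$.

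For any fixed $x\in\mathbb Z^{\mathcal J}$,

$$\mathrm{TV}(U,U+x)\le\sum_{j\in\mathcal J}|x_j|/L_j\le\|x\|_\sigma/\sqrt\delta .$$

Conditioning on $(Y,Y')$ therefore gives

$$\mathrm{TV}(Y'+U,\,Y+w+U)\le\mathrm E\|Y'-Y-w\|_\sigma/\sqrt\delta\le C\sqrt\delta .$$

Combining the three estimates,

$$\mathrm{TV}(Y',Y+w)\le C\big(\sqrt\varepsilon+\|\mu-w\|_\sigma\big)^{1/2}.\tag{10}$$

**Step 4: Choosing a translation that the test cannot see.** We have $(N,R)=A_1Y$, and $(N,R_{00},R_{11})$ is a function of $A_2Y$, where

$$A_1y=\Big(\sum_ky_k,\ \sum_kky_k-2y_*\Big),\qquad A_2y=\Big(\sum_ky_k,\ \sum_kky_k,\ y_*\Big).$$

Let $A$ be either map. Its restriction to $\mathbb R^{\mathcal J}$ is one of finitely many integer matrices, in a list that depends only on $D$. The kernel of this restriction therefore has a basis of integer vectors with entries bounded by $C$. Rounding the coefficients in this basis moves any kernel vector to an integer kernel vector. The move has $\ell^1$ length at most $C$, and so has $\|\cdot\|_\sigma$ length at most $C\sqrt\varepsilon$.

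Suppose that $x\in\mathbb R^{\mathcal J}$ satisfies $Ax=A\mu$. Round $\mu-x$ to an integer kernel vector $w$. Then $A(Y+w)=AY$, and (10) yields

$$\mathrm{TV}(AY',AY)\le C\big(\sqrt\varepsilon+\|x\|_\sigma\big)^{1/2}.\tag{11}$$

It remains to choose $x$. By the definition of $\mu$,

$$\sum_k\mu_k=\nu_0,\qquad\sum_kk\mu_k=\nu_1,\qquad\mu_*=\bar\eta\,\nu_1+\sum_{ij}a_i'a_j'=\bar\eta\,\nu_1+O(\varepsilon^2m).$$

*The map $A_1$.* Take $x=\nu_0e_{k'}+x_*e_*$, where $k'\nu_0-2x_*=\nu_1-2\mu_*$. By (7),

$$\|x\|_\sigma\le C\big(1+|1-2\bar\eta|\,|\Gamma|+\varepsilon^2m\big)/\sqrt m .$$

Since $m\ge1/\varepsilon$, (11) gives (5).

*The map $A_2$.* We have $|\Gamma|\le D\varepsilon m$, so $|\Gamma|/\sqrt m\le\sqrt{D\varepsilon|\Gamma|}$. Thus

$$|\mu_*|/\sigma_*\le C\big(\sqrt\varepsilon+\sqrt{\varepsilon|\Gamma|}+\varepsilon^2\sqrt m\big).\tag{12}$$

If $k'$ is the only frequent degree, take $x=\mu=\nu_0e_{k'}+\mu_*e_*$. Then (7), (11) and (12) give (6).

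Otherwise let $k''\ne k'$ be a degree with the second largest class. It is frequent. Take

$$x=(\nu_0-t)e_{k'}+te_{k''}+\mu_*e_*,\qquad t=\frac{\nu_1-k'\nu_0}{k''-k'} .$$

Then $A_2x=A_2\mu$ and $|t|\le|\Gamma|+C$. Because $\sum_ia_i=0$,

$$|\Gamma|=\Big|\sum_i(k_i-k')a_i\Big|\le D\varepsilon(m-m_{k'})\le D^2\varepsilon m_{k''}.$$

Hence $|\Gamma|/\sqrt{m_{k''}}\le D\sqrt{\varepsilon|\Gamma|}$. The coordinates $k'$ and $k''$ therefore contribute at most $C(\sqrt\varepsilon+\sqrt{\varepsilon|\Gamma|})$ to $\|x\|_\sigma$. Together with (11) and (12), this proves (6). ∎

*Proof of Theorem 1.* We may assume $0<\varepsilon\le1/2$ and $m\ge2$, since the claim is otherwise trivial. Condition on $\mathcal F$. The test rejects with probability at most $\alpha$ under $P_0$. Its conditional power is therefore at most $\alpha$ plus the relevant distance in Proposition 1. The degrees are bounded by Lemma 1(a).

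For type CM we have $\Gamma=0$, and (5) gives the claim.

For type FR, Lemma 1(b) and $|1-2\bar\eta|\le|u-v|+2\varepsilon$ give

$$|1-2\bar\eta|\,|\Gamma|/\sqrt m\le C|u-v|\,\varepsilon m^{1/2-1/d}+C\varepsilon^2\sqrt m\le C\Delta_{\rm FR},$$

and (5) applies again.

For type CF, Lemma 1(b) gives $\sqrt{\varepsilon|\Gamma|}\le C\varepsilon m^{1/2-1/(2d)}\le C\Delta_{\rm CF}$, and (6) applies.

For a bimodal sample, Lemma 1(c) gives $\sqrt{\varepsilon|\Gamma|}\le\varepsilon^2\sqrt m+C\varepsilon$. Inserting this in (6) proves the last claim for type CF. That type includes type FR, because $R=m-1-R_{00}-R_{11}$.

Finally, average over $\mathcal F$. ∎

## Appendix C: Proof of Theorem 2

Under $H_0$ the test labels are i.i.d. given $\mathcal F$. The permutation test therefore has Type I error at most $\alpha$.

For the Type II error, write $\Delta=\Delta_{\rm X}$ and note that $\Delta\le2\varepsilon\sqrt{n_q}$. The bound is trivial when $\Delta$ is below any fixed constant. We may therefore assume that $\Delta$, and with it $n_q$, exceeds a large constant.

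**The first stage finds the extremes.** By (A3), $\eta$ varies by at most $\varepsilon/20$ on each cell. By (A1) and a Chernoff bound, every cell receives at least $cn_q$ training points, except with probability $Ce^{-cn_q}$. Hoeffding's inequality then shows that, except with total probability $Ce^{-c\varepsilon^2n_q}$,

$$\sup_s|f(s)-\eta(s)|\le\varepsilon/10\qquad\text{and}\qquad|\hat v-v|\le\varepsilon .$$

On this event, $\eta\ge\max\eta-\varepsilon/5$ on the cell of $c_+$, and $\eta\le\min\eta+\varepsilon/5$ on the cell of $c_-$. The balls $B_0$ and $B_1$ are inscribed in these cells. So Lemma 3(c) applies with $\gamma=3/5$.

**The pool contains a comb.** The unlabeled pool points are i.i.d. and independent of the training sample. There are at most $n_q$ sites. The ball of radius $h/10$ around each site lies in the cube and has probability at least $c/n_q$, and these balls are disjoint. If $n\ge Cn_q\log n_q$, a union bound shows that all of them are occupied, except with probability $1/n_q$.

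The two failure probabilities total at most $C/\Delta^2$. From now on we condition on an outcome of $\mathcal F$ for which neither failure occurs. Then $m\asymp n_q$ and $K\asymp n_q^{1-1/d}$.

**Both terms of (1) are large.** Pair points of $B_0$ with points of $B_1$, and use $a_i^2+a_j^2\ge(a_i-a_j)^2/2$. Even if one point has been discarded, Lemma 3(a) gives

$$\sum_ia_i^2\ge\tfrac12(M^d-1)(3\varepsilon/5)^2\ge c\varepsilon^2m.\tag{13}$$

For the MST, Lemma 3 gives $\varepsilon K/2\le|\Gamma|\le2\varepsilon K$ once $K\ge32$. The orientation chosen in the second stage ensures that $(1-2\hat v)\Gamma=-|1-2\hat v|\,|\Gamma|$. Since $|(1-2\hat v)-(u-v)|\le2\varepsilon$,

$$(u-v)\Gamma\le-|u-v|\,|\Gamma|+4\varepsilon|\Gamma|\le-\tfrac12|u-v|\,\varepsilon K+8\varepsilon^2K.\tag{14}$$

**The FR and cross-match tests.** Insert (13) in Lemma 2, and for the FR test insert (14) as well. For large $n_q$, the terms of order $\varepsilon^2m^{1-1/d}$ are absorbed by (13). For either test we obtain

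$$\mathrm ET\le-c\Delta\sqrt m .$$

Lemma 2 also gives $\mathrm E(T+r-\mathrm ET)^2\le Cm$. Hence $R-\mathrm E_\pi R\le\mathrm ET/2$, except with probability $C/\Delta^2$.

On this event, $\mathrm{Var}_\pi R\le Cm$ shows that the standardized statistic is at most $-c\Delta$. Chebyshev's inequality under the permutation law bounds the $p$-value by $C/\Delta^2$. This is below $\alpha$ for large $\Delta$.

**The Chen–Friedman test.** We have $\mathrm E_\pi W_{\rm CF}=\operatorname{rank}\Sigma\le2$. By Markov's inequality, the permutation $p$-value is at most $2/W_{\rm CF}$.

The observed centered vector lies in the range of $\Sigma$, since it has positive permutation probability. By the Cauchy–Schwarz inequality, $W_{\rm CF}$ is therefore at least the square of any standardized affine function of $(R_{00},R_{11})$. In particular, $W_{\rm CF}\ge W^2$. If $\varepsilon^2\sqrt{n_q}\ge\Delta_{\rm CF}/2$, the argument for the FR test finishes the proof.

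Otherwise $\varepsilon^2K\ge c\Delta_{\rm CF}^2$. Consider the affine function

$$L=R_{11}-R_{00}+m-1=\sum_ik_iZ_i .$$

With $\bar k$ the mean degree, $L-\mathrm E_\pi L=\sum_i(k_i-\bar k)Z_i$. This variable has mean $\Gamma$ and variance at most $V/4$. Also,

$$\mathrm{Var}_\pi L=\frac{N(m-N)}{m(m-1)}\sum_i(k_i-\bar k)^2\le\frac V2 .$$

Recall that $V\le2K$ and $|\Gamma|\ge\varepsilon K/2$. By Chebyshev's inequality, $|L-\mathrm E_\pi L|\ge|\Gamma|/2$ except with probability $V/\Gamma^2\le8/(\varepsilon^2K)\le C/\Delta_{\rm CF}^2$. On this event,

$$W_{\rm CF}\ge\frac{\Gamma^2}{2V}\ge\frac{\varepsilon^2K}{16}\ge c\Delta_{\rm CF}^2,$$

and the test rejects for large $\Delta_{\rm CF}$. ∎

## Appendix D: Proof of Theorem 3

Here $m=n_q$, and constants may depend on $v$ and $g$. For small $\varepsilon$, (A2) holds, and (A3) holds with $\Lambda$ the Lipschitz constant of $g$.

**A power formula that is uniform over test samples.** We use the following result of Baldi and Rinott (1989). Consider a sum of $\ell$ variables bounded by $B$, with variance $\sigma^2$ and with a dependency graph of maximum degree at most $D'\ge1$. After standardization, its Kolmogorov distance from $\mathcal N(0,1)$ is at most an absolute constant times $(\ell D'^2B^3/\sigma^3)^{1/2}$.

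The sum (4) has fewer than $2m$ bounded terms and a dependency graph of bounded degree. By Lemma 2, its variance is $\tau^2(1+o(1))\ge cm$. Hence $(T-\mathrm ET)/\tau$ converges to $\mathcal N(0,1)$ in Kolmogorov distance, uniformly over test samples.

Since $\mathrm E|N-vm|\le\varepsilon m+\sqrt m$, Lemma 2 also gives $\mathrm{Var}_\pi R/\tau^2\to1$ and $r/\tau\to0$ in probability, again uniformly. Finally, $\varepsilon^2m^{1-1/d}=o(\sqrt m)$. Therefore, uniformly over test samples,

$$P(W<-z_\alpha)=\Phi(\theta-z_\alpha)+o(1),\qquad\theta=\frac{2\sum_ia_i^2-(u-v)\Gamma}{\sqrt{4u^2v^2m+uv(u-v)^2V}}.\tag{15}$$

**Upper bounds.** Numbers with range at most $\varepsilon$ have variance at most $\varepsilon^2/4$, so $\sum_ia_i^2\le m\varepsilon^2/4$. Whenever $(u-v)\Gamma=o(\sqrt m)$, it follows that

$$\theta\le\frac{\lambda}{4uv}+o(1).$$

This condition holds uniformly in three cases:

- If $u=v$, the term is zero.
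- If $d\le3$, Lemma 1(b) and $\varepsilon\asymp m^{-1/4}$ give $|\Gamma|/\sqrt m=O(m^{1/4-1/d})=o(1)$.
- If the sample is bimodal, Lemma 1(c) gives $|\Gamma|/\sqrt m\le\varepsilon^3\sqrt m+o(1)=o(1)$.

In each case, (15) bounds the power by $P^*+o(1)$.

**A bimodal sample that attains $P^*$.** Let $s_+$ and $s_-$ be a maximizer and a minimizer of $g$. From each, draw a segment inside the cube of positive length at most $\varepsilon^2/\Lambda$. Place $\lfloor m/2\rfloor$ equally spaced points on one segment and the rest on the other. This sample is bimodal.

For small $\varepsilon$, its MST consists of two paths and one connecting edge. Hence $V=O(1)$ and $\Gamma=O(\varepsilon)$. Moreover, $\sum_ia_i^2=(1+o(1))m\varepsilon^2/4$. Thus $\theta\to\lambda/(4uv)$. This proves $\Pi_{\rm bi}\to P^*$ and part 1.

**A better sample when $d\ge4$ and $u\ne v$.** The open cube with $s_+$ and $s_-$ removed is connected and dense in the cube, so $g$ is not locally constant on it. We can therefore find a closed ball in this set whose interior contains points $c_0,c_1$ with

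$$(u-v)\big(g(c_1)-g(c_0)\big)>0 .$$

Choose $\rho\le\|c_1-c_0\|/2$ so small that $B_0$ and $B_1$ lie in that ball, and that the values of $g$ on them are separated by some $\gamma>0$.

Fix $t\in(0,1)$, and take a comb with $M=\lfloor(\rho tm/(5d))^{1/d}\rfloor$. It has at most $tm$ points. For large $m$ it has $K\ge c(tm)^{1-1/d}$ teeth, where $c$ does not depend on $t$. Split the remaining points as equally as possible between the two short segments above.

The MST edges within each of the three pieces have lengths tending to zero, while the pieces stay a fixed distance apart. So the MST of the whole sample consists of the three separate MSTs and two further edges.

Only boundedly many vertices are ends of the two paths or of the two new edges. The pairing in Lemma 3(c) uses only differences of the $a_i$ and the bound $|a_i|\le\varepsilon$, so it applies to the whole sample. We obtain

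$$-(u-v)\Gamma\ge|u-v|\,\varepsilon(\gamma K-C),\qquad V\le2K+C=o(m).$$

Pairing points of the two segments gives $\sum_ia_i^2\ge(1-t-o(1))m\varepsilon^2/4$. Substituting in (15),

$$\theta\ge\frac{(1-t)\lambda}{4uv}+c\,|u-v|\,t^{1-1/d}\,\varepsilon m^{1/2-1/d}-o(1),$$

where $c>0$ does not depend on $t$.

If $d=4$, then $\varepsilon m^{1/4}\to\sqrt\lambda$, and so

$$\liminf\theta\ge\frac{\lambda}{4uv}+c\,|u-v|\sqrt\lambda\;t^{3/4}-\frac{\lambda t}{4uv}.$$

For a small fixed $t$, the right side exceeds $\lambda/(4uv)$. This proves part 2.

If $d\ge5$, then $\varepsilon m^{1/2-1/d}\asymp m^{1/4-1/d}\to\infty$. Taking $t=1/2$ gives $\theta\to\infty$, which proves part 3. ∎
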